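# Decentralized Bisimilarity Control with Deterministic Supervisors: Polynomial Verification and Tight Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

The known existence conditions for deterministic supervisors that make a nondeterministic plant bisimilar to a nondeterministic specification involve determinizing the specification. Their verification takes exponential time, even for one supervisor. This paper shows that determinization can be avoided. If every event is controlled by at most $k$ supervisors, where $k$ is fixed, existence is decidable in polynomial time under partial observation for the conjunctive, disjunctive and general architectures. For a fixed alphabet and input size $N$, the time is $O(N^{k+2})$ for the conjunctive architecture. For the other two it is $O(N^{2k+1})$, or $O(N^{k^2+k+1})$ if supervisors may also block events by omitting transitions. Under the strong exponential time hypothesis, each exponent is optimal for every $k\ge1$. For unbounded $k$ the problem is PSPACE-complete. Polynomial verification for fixed $k$ extends to every polynomial-time decidable equivalence between bisimilarity and weak simulation equivalence.

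## 1. Introduction

In decentralized supervisory control, several supervisors observe different parts of a discrete event system (DES), and their decisions are fused to enable or disable events. For language specifications, existence of supervisors is characterized by controllability and co-observability (Rudie and Wonham, 1992; Yoo and Lafortune, 2002, 2004). For deterministic automata and a fixed number of supervisors, co-observability has polynomial tests (Rudie and Willems, 1995; Yoo and Lafortune, 2002). It is PSPACE-complete when that number varies (Rohloff et al., 2003).

Languages do not record the branching of a nondeterministic system, so one may instead require the supervised system to be bisimilar to the specification. Zhou et al. (2006), Takai (2019) and Wang et al. (2026) gave existence conditions for a centralized nondeterministic supervisor, all over exponentially large state spaces. For a deterministic supervisor, a plant $G$ and a specification $R$, Zhou and Kumar (2011) obtained the conditions $G\|\mathrm{det}(R)\cong R$ and controllability of $L(R)$, where $\mathrm{det}(R)$ is the determinization of $R$. Sun, Lin and Chen (2011) extended these conditions to three decentralized architectures and gave an exponential test. Polynomial tests are known for a centralized supervisor when the plant is deterministic (Tabuada, 2008) or the specification is deterministic (Sun et al., 2012). We know of no earlier polynomial test for deterministic, event-observing supervisors when both are nondeterministic, even for one supervisor with full observation.

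This paper strengthens the theorems of Sun et al. (2011) in four ways.

First, we replace $G\|\mathrm{det}(R)$ by a subautomaton of the product of $G$ and $R$ that is computable in cubic time. This gives necessary and sufficient conditions that can be verified in polynomial time whenever the number of supervisors controlling any one event is bounded.

Second, we determine the exact exponent of the running time, assuming the strong exponential time hypothesis (SETH).

Third, the definitions of Sun et al. (2011) allow a local automaton to block an event by omitting a transition. With this ability, D&A co-observability is not necessary in the disjunctive and general architectures. Our conditions are exact both with and without it.

Fourth, we extend the test to coarser equivalences, including simulation equivalence and weak bisimilarity.

Our main tool adapts the one-token game of Löding and Repke (2013) and Bagnol and Kuperberg (2018), together with the copycat argument of Boker and Lehtinen (2021). That game decides whether the nondeterminism of a safety automaton can be resolved from the input read so far. An achievable specification need not have this property. We show that its nondeterminism can always be resolved from the *run of the plant*, and that this suffices although the supervisors never see that run.

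Sections 2 and 3 fix the notation and the problem. Section 4 constructs the reduced supervised system, and Section 5 treats the three architectures. Lower bounds, other equivalences and examples follow in Sections 6, 7 and 8. Section 9 concludes.

## 2. Preliminary

An automaton is a tuple $G=(X,\Sigma,\alpha,x_0,X_m)$ with states $X$, a finite event set $\Sigma$, transitions $\alpha:X\times\Sigma\to2^X$, initial state $x_0$ and marked states $X_m$. Extend $\alpha$ to strings as usual, and write
$$E_G(x)=\{\sigma\in\Sigma:\alpha(x,\sigma)\neq\emptyset\},\qquad L(x)=\{s\in\Sigma^*:\alpha(x,s)\ne\emptyset\}.$$
The generated language is $L(G)=L(x_0)$. The accepted language $L_m(G)$ consists of the strings that can lead from $x_0$ to $X_m$. The *size* $\|G\|$ of a finite automaton is $|\Sigma||X|$ plus its number of transitions.

**Definition 1.** A relation $\phi$ between the states of $G_1$ and $G_2$ is a *simulation* if, whenever $(x_1,x_2)\in\phi$,

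1. for each event $\sigma$, every $\sigma$-successor of $x_1$ is related to some $\sigma$-successor of $x_2$;
2. $x_2$ is marked if $x_1$ is marked.

It is a *bisimulation* if $\phi^{-1}$ is also a simulation. We write $G_1\prec G_2$, respectively $G_1\cong G_2$, if a simulation, respectively a bisimulation, relates the initial states.

Bisimilar automata generate the same language. Bisimilarity of automata of total size $m$ is decidable in time $O(m\log m)$ (Paige and Tarjan, 1987).

**Definition 2.** Let $K\subseteq L(G)$ be nonempty and prefix-closed. The *restriction* $G|K$ is the possibly infinite automaton with states $(x,s)$, where $s\in K$ and $x\in\alpha(x_0,s)$. Its initial state is $(x_0,\epsilon)$, and $(x,s)$ is marked when $x\in X_m$. It has a $\sigma$-transition from $(x,s)$ to $(x',s\sigma)$ when $x'\in\alpha(x,\sigma)$ and $s\sigma\in K$.

For such a language $K$, put
$$A_\sigma=\{s:s\sigma\in K\},\qquad B_\sigma=\{s\in K:s\sigma\in L(G)\setminus K\}.\tag{1}$$
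To achieve $K$, the event $\sigma$ must be allowed after the strings of $A_\sigma$ and blocked after those of $B_\sigma$.

## 3. Problem Formulation

The plant $G=(X,\Sigma,\alpha,x_0,X_m)$ and the specification $R=(Q,\Sigma,\delta,q_0,Q_m)$ are finite nondeterministic automata. Put $N=\|G\|+\|R\|$. We do not assume $L(R)\subseteq L(G)$.

Supervisor $i\in\{1,\dots,n\}$ observes the events in $\Sigma_{oi}$ and controls those in $\Sigma_{ci}$. The projection $P_i$ erases the events outside $\Sigma_{oi}$. For a language $L$, write $[L]_i=P_i^{-1}P_i(L)$. Let
$$I_\sigma=\{i:\sigma\in\Sigma_{ci}\},$$
and let $k\geq1$ satisfy $|I_\sigma|\le k$ for all $\sigma$. One can always take $k=n$.

The set $\Sigma_c=\bigcup_i\Sigma_{ci}$ is partitioned into given sets $\Sigma_{ce}$ and $\Sigma_{cd}$. This is the *general* architecture. It is *conjunctive* if $\Sigma_{cd}=\emptyset$ and *disjunctive* if $\Sigma_{ce}=\emptyset$.

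**Definition 3.** A *local supervisor* consists of a state set $Y_i$, an initial state, a partial transition function $\beta_i:Y_i\times\Sigma\to Y_i$ and a decision map $\psi_i:Y_i\to2^{\Sigma_{ci}}$. We require that $\beta_i(y_i,\sigma)=y_i$ for $\sigma\notin\Sigma_{oi}$, and that $\beta_i(y_i,\sigma)$ be defined for $\sigma\notin\Sigma_{ci}$. The supervisor *votes for* $\sigma$ at $y_i$ if $\sigma\in\psi_i(y_i)$. It is *complete* if $\beta_i$ is total.

**Definition 4.** A tuple $y=(y_1,\dots,y_n)$ *permits* $\sigma$ if all $\beta_i(y_i,\sigma)$ are defined and one of the following holds:

- $\sigma\notin\Sigma_c$;
- $\sigma\in\Sigma_{ce}$ and every $i\in I_\sigma$ votes for $\sigma$;
- $\sigma\in\Sigma_{cd}$ and some $i\in I_\sigma$ votes for $\sigma$.

The *supervised system* $C$ has states $(x,y)$ and starts with all components in their initial states. If $y$ permits $\sigma$, the $\sigma$-successors of $(x,y)$ are the states $(x',(\beta_i(y_i,\sigma))_i)$ with $x'\in\alpha(x,\sigma)$. Otherwise there are none. A state $(x,y)$ is marked when $x\in X_m$.

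This is the model of Sun et al. (2011), with the default votes left implicit. The *bisimilarity control problem* asks whether local supervisors with $C\cong R$ exist.

We consider two versions. The *unrestricted* version allows all supervisors of Definition 3. The *complete* version allows only complete supervisors, so that the fused vote is the only way to disable an event, as in Yoo and Lafortune (2002). The supervisors that can block $\sigma$ regardless of the votes of the others are described by
$$V_\sigma=\begin{cases}I_\sigma,&\sigma\notin\Sigma_{cd},\\ \emptyset,&\sigma\in\Sigma_{cd},\ \text{complete version},\\ \{i\in I_\sigma:\sigma\in\Sigma_{oi}\},&\sigma\in\Sigma_{cd},\ \text{unrestricted version}.\end{cases}$$

The complexity results distinguish three settings.

| Setting | Architecture | Version | Exponent $e$ |
|---|---|---|---|
| (a) | conjunctive | either | $k+2$ |
| (b) | disjunctive or general | complete | $2k+1$ |
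| (c) | disjunctive or general | unrestricted | $k^2+k+1$ |

## 4. The Reduced Supervised System

Under deterministic supervision, the generated language determines the branching behavior. This observation also underlies the conditions of Zhou and Kumar (2011).

**Lemma 1.** *Every supervised system satisfies $C\cong G|L(C)$.*

**Proof.** Each $s\in L(C)$ determines a unique tuple $y(s)$ of supervisor states, and $C$ can follow every plant run on $s$. Relate $(x,y(s))$ to $(x,s)$ for $x\in\alpha(x_0,s)$. If $x'\in\alpha(x,\sigma)$, then $y(s)$ permits $\sigma$ exactly when $s\sigma\in L(C)$. Related states therefore have matching transitions, and their markings agree. ∎

The next relation compares two specification states along the runs of the plant.

**Definition 5.** A set $W\subseteq X\times Q\times Q$ is a *dominance relation* if, for all $(x,q,p)\in W$, $\sigma\in E_R(p)$ and $x'\in\alpha(x,\sigma)$,
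$$\exists q'\in\delta(q,\sigma)\ \ \forall p'\in\delta(p,\sigma):\quad(x',q',p')\in W.\tag{2}$$
Dominance relations are closed under union, so there is a largest one, $W^*$. We call $R$ *$G$-resolvable* if $(x_0,q_0,q_0)\in W^*$.

The order of the quantifiers matters: $q'$ may depend on $x'$, but not on $p'$.

**Lemma 2.** *If $(x,q,p)\in W^*$, then $L(x)\cap L(p)\subseteq L(q)$.*

**Proof.** We use induction on the length of a string, for all triples at once. The empty string belongs to $L(q)$. Let $\sigma t\in L(x)\cap L(p)$, and choose $\sigma$-successors $x'$ and $p'$ with $t\in L(x')\cap L(p')$. By (2), some $q'\in\delta(q,\sigma)$ satisfies $(x',q',p')\in W^*$. By induction $t\in L(q')$, so $\sigma t\in L(q)$. ∎

**Definition 6.** Let $R$ be $G$-resolvable. The *reduced supervised system* $H$ has the states $(x,q)$ with $(x,q,q)\in W^*$, and initial state $(x_0,q_0)$. A state $(x,q)$ is marked when $x\in X_m$. For each state $(x,q)$, each $\sigma\in E_R(q)$ and each $x'\in\alpha(x,\sigma)$, choose one $q'\in\delta(q,\sigma)$ such that
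$$(x',q',p')\in W^*\quad\text{for all }p'\in\delta(q,\sigma),\tag{3}$$
and add a $\sigma$-transition from $(x,q)$ to $(x',q')$.

Such a $q'$ exists by (2). Taking $p'=q'$ in (3) shows that $(x',q')$ is a state of $H$. The results below hold for any choices made in this definition.

**Theorem 1.** *Let $K=L(G)\cap L(R)$.*

1. *If $G|K\prec R$, then $R$ is $G$-resolvable.*
2. *If $R$ is $G$-resolvable, then $H\cong G|K$. Moreover, $H$ accepts $A_\sigma$ when the marked states are changed to those with $\sigma\in E_G(x)\cap E_R(q)$. It accepts $B_\sigma$ when they are changed to those with $\sigma\in E_G(x)\setminus E_R(q)$.*
3. *In time $O(\|G\|\,\|R\|^2)$ one can decide whether $R$ is $G$-resolvable and, if so, construct $H$. It has at most $|X||Q|$ states and size at most $|Q|\,\|G\|$.*

**Proof.** (1) Let $\phi$ be a simulation witnessing $G|K\prec R$, and put
$$W=\{(x,q,p):\ ((x,s),q)\in\phi\text{ and }p\in\delta(q_0,s)\text{ for some }s\in K\}.$$
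This set contains $(x_0,q_0,q_0)$. Take a triple in $W$ with witness $s$, an event $\sigma\in E_R(p)$ and a state $x'\in\alpha(x,\sigma)$. Then $s\sigma\in K$, so $(x',s\sigma)$ is a $\sigma$-successor of $(x,s)$. The simulation gives $q'\in\delta(q,\sigma)$ with $((x',s\sigma),q')\in\phi$. Every $p'\in\delta(p,\sigma)$ lies in $\delta(q_0,s\sigma)$, so $(x',q',p')\in W$. Thus $W$ is a dominance relation.

(2) Suppose a run of $H$ on $s$ ends in $(x,q)$. Clearly $x\in\alpha(x_0,s)$ and $q\in\delta(q_0,s)$. We claim that
$$\text{for every }t\in L(x):\qquad st\in L(R)\iff t\in L(q).\tag{4}$$
The implication from right to left holds because $q\in\delta(q_0,s)$. We prove the other by induction on the run. It is immediate for the empty run.

Extend the run by a $\sigma$-transition to $(x',q')$, and let $t\in L(x')$ satisfy $s\sigma t\in L(R)$. Since $\sigma t\in L(x)$, the induction hypothesis gives $\sigma t\in L(q)$. Hence $t\in L(p')$ for some $p'\in\delta(q,\sigma)$. By (3) and Lemma 2, $t\in L(q')$. This proves (4).

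Now relate $(x,q)$ to $(x,s)$ whenever some run of $H$ on $s$ ends in $(x,q)$. Let $x'\in\alpha(x,\sigma)$. The state $(x,q)$ has a $\sigma$-successor with first component $x'$ exactly when $\sigma\in E_R(q)$. The state $(x,s)$ has one exactly when $s\sigma\in L(R)$. These conditions are equivalent by (4), and the two successors are related. The markings agree, so $H\cong G|K$.

Every state $(x,s)$ of $G|K$ is reachable, and is therefore related to some $(x,q)$. A string $s$ lies in $A_\sigma\cup B_\sigma$ exactly when some state $(x,s)$ has $\sigma\in E_G(x)$. By (4), it then lies in $A_\sigma$ if $\sigma\in E_R(q)$ and in $B_\sigma$ otherwise, for every related $(x,q)$. This proves the two acceptance claims.

(3) Consider a game with the following rounds.

- From $(x,q,p)$, Challenger chooses $\sigma\in E_R(p)$ and $x'\in\alpha(x,\sigma)$, moving to $(\sigma,x',q,p)_1$.
- Defender chooses $q'\in\delta(q,\sigma)$, moving to $(\sigma,x',q',p)_2$.
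- Challenger chooses $p'\in\delta(p,\sigma)$, moving to $(x',q',p')$.

Defender loses exactly when she has no move on her turn. Her winning triples satisfy (2), and every dominance relation gives her a winning strategy. Hence her winning triples form $W^*$.

The game has at most $(1+2|\Sigma|)|X||Q|^2$ positions and at most $\|G\||Q|^2+2|X||Q|\,\|R\|$ moves. The losing positions are found in linear time by backward propagation, keeping a count of the remaining moves at each Defender position. A winning move from $(\sigma,x',q,q)_1$ supplies the choice in (3).

Finally, $H$ has at most one transition for each pair of a plant transition and a state of $R$. The bounds follow. ∎

**Remark 1.** The language $B_\sigma$ is defined through the complement of $L(R)$, so the usual tests for controllability and co-observability also need a deterministic specification. Equation (4) removes this second use of determinization. A single run of $H$ can certify that *no* run of $R$ reads $s\sigma$.

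## 5. Conjunctive, Disjunctive and General Architectures

Given $K$ as in Definition 2, define
$$F_\sigma=B_\sigma\cap\bigcap_{j\in V_\sigma}[A_\sigma]_j,\qquad
D_\sigma=\begin{cases}F_\sigma,&\sigma\notin\Sigma_{cd},\\[2pt] A_\sigma\cap\bigcap_{i\in I_\sigma}[F_\sigma]_i,&\sigma\in\Sigma_{cd}.\end{cases}\tag{5}$$
An empty intersection is $\Sigma^*$. After a string of $F_\sigma$, the event $\sigma$ must be blocked, but no member of $V_\sigma$ can safely block it alone.

Emptiness of $D_\sigma$ expresses controllability for $\sigma\notin\Sigma_c$ and C&P co-observability for $\sigma\in\Sigma_{ce}$. For $\sigma\in\Sigma_{cd}$, it expresses D&A co-observability in the complete version. In the unrestricted version it is a variant of the conditional co-observability of Yoo and Lafortune (2004). The next lemma collects the standard arguments for these notions.

**Lemma 3.** *In either version, supervisors with $L(C)=K$ exist if and only if $D_\sigma=\emptyset$ for every $\sigma$.*

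**Proof.** By induction on strings, $L(C)=K$ holds exactly when each $\sigma$ is permitted after all strings of $A_\sigma$ and after none of $B_\sigma$. Also, the state of supervisor $i$ after $s\in L(C)$ depends only on $P_i(s)$.

(Necessity) Let $s\in F_\sigma$. After $s$, each $j\in V_\sigma$ is in a state that it also occupies after a string of $A_\sigma$. It therefore has a $\sigma$-transition, and it votes for $\sigma$ if $\sigma\in\Sigma_{ce}$. Supervisors outside $V_\sigma$ have a $\sigma$-transition in every state, by Definition 3 or by completeness.

If $\sigma\notin\Sigma_{cd}$, then $\sigma$ is permitted after $s$, contradicting $s\in B_\sigma$. So $D_\sigma=\emptyset$.

If $\sigma\in\Sigma_{cd}$, no $i\in I_\sigma$ can vote for $\sigma$ after any $s\in F_\sigma$. After a string of $D_\sigma$, the event $\sigma$ would thus receive no vote, although it must be permitted. So again $D_\sigma=\emptyset$.

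(Sufficiency) Take $Y_i=\Sigma_{oi}^*$ with initial state $\epsilon$. Let $\beta_i(w,\sigma)=wP_i(\sigma)$, except that this transition is omitted when $\sigma\in\Sigma_{cd}$, $i\in V_\sigma$ and $w\notin P_i(A_\sigma)$. Omissions occur only in the unrestricted version and only for $\sigma\in\Sigma_{ci}\cap\Sigma_{oi}$, so they are allowed. Put
$$\psi_i(w)=\{\sigma\in\Sigma_{ci}\cap\Sigma_{ce}:w\in P_i(A_\sigma)\}\cup\{\sigma\in\Sigma_{ci}\cap\Sigma_{cd}:w\notin P_i(F_\sigma)\}.\tag{6}$$

Let $s\in A_\sigma$. All $\sigma$-transitions are present after $s$. If $\sigma\in\Sigma_{ce}$, every $i\in I_\sigma$ votes for it. If $\sigma\in\Sigma_{cd}$, some $i\in I_\sigma$ does, because $s\notin D_\sigma$. Thus $\sigma$ is permitted.

Let $s\in B_\sigma$. If $s\notin F_\sigma$, some $j\in V_\sigma$ has $P_j(s)\notin P_j(A_\sigma)$. This supervisor blocks $\sigma$, by its vote if $\sigma\in\Sigma_{ce}$ and by an omitted transition if $\sigma\in\Sigma_{cd}$. If $s\in F_\sigma$, then $D_\sigma=\emptyset$ forces $\sigma\in\Sigma_{cd}$, and by (6) nobody votes for $\sigma$. ∎

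We can now state the main result.

**Theorem 2.** *Let $K=L(G)\cap L(R)$. For each architecture and each version, local supervisors with $C\cong R$ exist if and only if*

1. *$R$ is $G$-resolvable;*
2. *$H\cong R$;*
3. *$D_\sigma=\emptyset$ for every $\sigma\in\Sigma$.*

*For fixed $k$, these conditions can be verified in time $O(|\Sigma|N^e)$ after reading the input, where $e$ is the exponent in the table of Section 3.*

**Proof.** (Necessity) If $C\cong R$, then $L(R)=L(C)\subseteq L(G)$, so $L(C)=K$. Lemma 1 gives $G|K\cong R$. Parts 1 and 2 of Theorem 1 give conditions 1 and 2, and Lemma 3 gives condition 3.

(Sufficiency) Lemma 3 supplies supervisors with $L(C)=K$. Then
$$C\cong G|K\cong H\cong R.$$

(Complexity) Conditions 1 and 2 take time $O(N^3)$, by Theorem 1 and the bisimilarity test. Suppose they hold. Then $K=L(H)=L(R)$, so $R$ accepts $A_\sigma$ once we mark exactly the states $q$ with $\sigma\in E_R(q)$. Thus $A_\sigma$ has an acceptor of size at most $N$. By Theorem 1, $B_\sigma$ has one of size at most $N^2$.

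Allow $\epsilon$-moves in acceptors. An acceptor for $L$ becomes one for $[L]_i$ by relabeling its transitions outside $\Sigma_{oi}$ with $\epsilon$ and adding self-loops on all events outside $\Sigma_{oi}$. This at most doubles its size. The product construction gives an acceptor for an intersection, with size and construction time bounded by a constant times the product of the sizes. Emptiness is decidable in linear time. It remains to bound the size of an acceptor for $D_\sigma$.

For $\sigma\notin\Sigma_{cd}$, formula (5) gives size $O(N^2\cdot N^k)$. For $\sigma\in\Sigma_{cd}$ in the complete version, $F_\sigma=B_\sigma$, and the size is $O(N\cdot N^{2k})$.

For $\sigma\in\Sigma_{cd}$ in the unrestricted version, let
$$F_\sigma^{i}=B_\sigma\cap\bigcap_{j\in V_\sigma\setminus\{i\}}[A_\sigma]_j\qquad(i\in I_\sigma).$$
If $s\in A_\sigma$, $t\in F_\sigma^i$ and $P_i(s)=P_i(t)$, then $t\in[A_\sigma]_i$, and hence $t\in F_\sigma$. Therefore $[F_\sigma]_i$ can be replaced by $[F_\sigma^i]_i$ in the formula for $D_\sigma$. Each $F_\sigma^i$ has an acceptor of size $O(N^{k+1})$, so $D_\sigma$ has one of size $O(N^{1+k(k+1)})$.

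In every setting $e\ge k+2\ge3$. Summing over $\sigma$ gives the bound. ∎

**Remark 2 (synthesis).** The supervisors of Lemma 3 have finite implementations. Given an acceptor for $L$, supervisor $i$ can maintain the set of its states that are reachable by strings with the current observation $w$. This set is updated in linear time per observed event, and it determines whether $w\in P_i(L)$.

All the languages $A_\sigma$ use the transitions of $R$, and all the $B_\sigma$ use those of $H$. Hence a supervisor needs $|Q|$ bits of state in setting (a), and at most $|Q|+|X||Q|$ bits in setting (b). In both settings it needs $O(N^2)$ time per event, for arbitrary $k$. In setting (c), it tracks $R$ and the acceptors of the $F_\sigma$, which takes polynomial time and memory for fixed $k$.

## 6. Lower Bounds

SETH (Impagliazzo and Paturi, 2001) implies that for no $\eta>0$ can satisfiability of CNF formulas with $\nu$ variables and $m$ clauses be decided in time $2^{(1-\eta)\nu}(\nu+m)^{O(1)}$.

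**Theorem 3.** *Consider any of the settings (a), (b), (c).*

1. *Fix $k\geq1$ and $\eta>0$. Under SETH, the bisimilarity control problem cannot be decided in time $O(N^{e-\eta})$. This holds even for $n=k$, deterministic $G$ and $R$, and an alphabet that depends only on $k$ and the setting.*
2. *When $k$ is unbounded, the problem is PSPACE-complete.*

**Proof.** We encode the intersection of $e$ deterministic automata, each with a total transition function over an alphabet $\Delta$.

*A colored tree.* We use a tree with positive and negative vertices. Adjacent vertices have opposite signs. Edges have colors in $\{1,\dots,k\}$, and edges at the same vertex have different colors.

- In setting (a), the root is negative and has $k$ children.
- In setting (b), the root is positive and has $k$ children.
- In setting (c), take the tree of (b) and give each child $k-1$ children, using the remaining colors.

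Assign one of the given automata, $M_v$, to every vertex $v$, and a second one, $M'_v$, to every negative vertex. This uses exactly $e$ automata. Let $L_v$ be the intersection of the languages accepted by the automata at $v$.

Let $v/i$ be the set consisting of $v$ and its neighbor along color $i$, if there is one. The events are the letters of $\Delta$, the vertices, the symbols $\langle i,v/i\rangle$, and two further events $c$ and $d$. Put
$$u_v=v\,\langle1,v/1\rangle\cdots\langle k,v/k\rangle.$$
Supervisor $i$ observes $\Delta$, $c$ and the symbols $\langle i,\cdot\rangle$. Every supervisor controls exactly $c$ and $d$. These two events form $\Sigma_{ce}$ in setting (a), and $\Sigma_{cd}$ in (b) and (c).

*The plant and the specification.* From the initial state of $G$, a separate path labeled $u_v$ leads to the initial state of a copy of $M_v$, for each $v$. There are two more states $z_0,z_1$ and a $c$-transition from $z_1$ to $z_0$.

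- For positive $v$, each accepting state of $M_v$ has a $c$-transition to $z_0$.
- For negative $v$, each state of $M_v$ has a $d$-transition, to $z_1$ if it is accepting and to $z_0$ otherwise.

The specification $R$ is the same except at negative vertices. There it uses $M'_v$, and the only added transitions are $d$-transitions from the accepting states to $z_0$. Finally, mark all states of $G$ and $R$.

Both automata are deterministic and $L(R)\subseteq L(G)$. Hence $G|K\cong R$, and conditions 1 and 2 of Theorem 2 hold by Theorem 1.

*Condition 3.* For $\sigma\notin\{c,d\}$ we have $D_\sigma=B_\sigma=\emptyset$. For $d$,
$$A_d=\bigcup_{v\text{ negative}}u_vL_m(M'_v),\qquad B_d=\bigcup_{v\text{ negative}}u_v\bigl(\Delta^*\setminus L_m(M'_v)\bigr).$$
For $w\in\Delta^*$ we have $P_i(u_vw)=P_i(u_vwd)=\langle i,v/i\rangle w$. Each set $v/i$ contains at most one negative vertex. Thus $P_i(A_d)\cap P_i(B_d)=\emptyset$ for every $i$, and $D_d=\emptyset$.

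For $c$,
$$A_c=\bigcup_{v\text{ positive}}u_vL_v,\qquad B_c=\bigcup_{v\text{ negative}}u_vL_v\,d.$$
Strings $u_vw\in A_c$ and $u_{v'}w'd\in B_c$ have the same $P_i$-image exactly when $w=w'$ and $vv'$ is an edge of color $i$.

In settings (a) and (b), formula (5) therefore says that $D_c$ is nonempty exactly when some $w$ belongs to the languages of the root and all its children.

In setting (c), $F_c$ consists of the strings $u_vwd$ such that $v$ is negative and $w$ belongs to the languages of $v$ and all its neighbors. The root is the only positive vertex with edges of all $k$ colors. So $D_c$ is nonempty exactly when some $w$ belongs to the languages of all vertices.

In each setting, we conclude that
$$\text{supervisors exist}\iff\bigcap_vL_v=\emptyset.\tag{7}$$

*Proof of 1.* We use the familiar encoding of satisfiability by automata intersection (cf. Wehar, 2016). Split the $\nu$ variables of a formula with $m$ clauses into $e$ blocks of size at most $\lceil\nu/e\rceil$. Let $\Delta=\{0,1,\dots,e\}$. Consider words $a\,j_1\cdots j_m$, where $a\in\{0,1\}^\nu$ is an assignment and each $j_t\in\{1,\dots,e\}$.

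The $r$th automaton accepts exactly those words of this form in which, whenever $j_t=r$, block $r$ of $a$ satisfies clause $t$. It stores its position and the values in block $r$, so it needs $O((\nu+m)2^{\nu/e})$ states. The intersection is nonempty exactly when the formula is satisfiable.

For fixed $k$, the resulting control problem has $N=O((\nu+m)2^{\nu/e})$ and is built in time $2^{\nu/e}(\nu+m)^{O(1)}$. We may assume $\eta\le1$. By (7), an $O(N^{e-\eta})$ algorithm would decide satisfiability in time $2^{(1-\eta/e)\nu}(\nu+m)^{O(1)}$, contradicting SETH.

*Proof of 2.* Emptiness of the intersection of an unbounded number of deterministic automata is PSPACE-complete (Kozen, 1977). Given $k$ of them, add automata accepting $\Delta^*$ until there are $e$. The construction above takes polynomial time, so (7) proves hardness.

For membership, conditions 1 and 2 of Theorem 2 take polynomial time for every $k$. A state of the acceptor for $D_\sigma$ is a tuple of at most $e$ states of $G$ and $R$, and its transitions can be checked in polynomial time. Its emptiness is thus decidable in polynomial space by Savitch's theorem. ∎

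**Remark 3.** The lower bounds use deterministic automata, whereas the upper bounds allow nondeterministic ones. Under SETH, nondeterminism in the plant and the specification therefore does not increase the exponent of the problem.

## 7. Other Behavior Equivalences

Let $\tau$ be an internal event, which no supervisor observes or controls. If the model has none, add one that labels no transition of $G$ or $R$. Let $\pi$ erase $\tau$.

For an automaton $M$, let $\widehat M$ have the same states and initial state, with all states marked. It has a $\sigma$-transition from $z$ to $z'$ whenever $M$ has a path from $z$ to $z'$ whose label $t$ satisfies $\pi(t)=\pi(\sigma)$. Then $L(\widehat M)=\pi^{-1}\pi(L(M))$. For finite $M$, the automaton $\widehat M$ is computable in polynomial time.

**Definition 7.** An equivalence $\approx$ on automata is *admissible* if
$$M_1\cong M_2\ \Longrightarrow\ M_1\approx M_2\ \Longrightarrow\ M_1\prec\widehat{M_2}.$$

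Thus $\approx$ lies between bisimilarity and weak simulation equivalence. Examples are simulation equivalence, ready simulation equivalence, branching bisimilarity and weak bisimilarity.

**Theorem 4.** *Let $\approx$ be admissible and let $K=L(G)\cap L(\widehat R)$. For each architecture and version, supervisors with $C\approx R$ exist if and only if*

1. *$\widehat R$ is $G$-resolvable;*
2. *the reduced supervised system $H$ of $G$ and $\widehat R$ satisfies $H\approx R$;*
3. *$D_\sigma=\emptyset$ for every $\sigma$.*

*For fixed $k$, this control problem is decidable in polynomial time if and only if $\approx$ is decidable in polynomial time on finite automata.*

**Proof.** (Necessity) If $C\approx R$, then $C\prec\widehat R$ and $R\prec\widehat C$. The first relation gives $L(C)\subseteq K$.

Conversely, let $s\in K$. The second relation gives $\pi(s)=\pi(t)$ for some $t\in L(C)$. Every tuple of supervisor states permits $\tau$ and is unchanged by it. The events of $s$ are therefore all permitted in turn, and $s\in L(C)$.

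Hence $L(C)=K$ and $G|K\cong C\prec\widehat R$. Theorem 1, applied to $G$ and $\widehat R$, gives condition 1 and $H\cong C\approx R$. Lemma 3 gives condition 3.

(Sufficiency) The supervisors of Lemma 3 satisfy $C\cong G|K\cong H\approx R$.

(Complexity) Theorem 1 supplies acceptors of polynomial size for $A_\sigma$ and $B_\sigma$. Conditions 1 and 3 thus take polynomial time for fixed $k$, as in Theorem 2. Condition 2 is one equivalence test on automata of polynomial size. Conversely, if $\Sigma_c=\emptyset$, then $C\cong G$ for all supervisors, and the control problem asks whether $G\approx R$. ∎

**Remark 4.** Polynomial verification does not extend to language equivalence unless P = PSPACE. With $\Sigma_c=\emptyset$, that problem asks whether two nondeterministic automata generate the same language, which is PSPACE-complete (Kanellakis and Smolka, 1990).

## 8. Illustrative Examples

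All states of the plants and specifications in this section are marked.

**Example 1 (the two versions differ).** Let $G$ and $R$ be deterministic, with
$$L(G)=\{\epsilon,a,b,g,ag,bg\},\qquad L(R)=\{\epsilon,a,b,g\}.$$
Take $\Sigma_{o1}=\{a,g\}$, $\Sigma_{o2}=\{b,g\}$ and $\Sigma_{c1}=\Sigma_{c2}=\Sigma_{cd}=\{g\}$. Then $A_g=\{\epsilon\}$ and $B_g=\{a,b\}$. Since $P_1(b)=P_2(a)=\epsilon$, D&A co-observability fails, and the complete version has no solution.

In the unrestricted version, let both supervisors always vote for $g$. Let the first omit its $g$-transition after $a$, and the second after $b$. Then $C\cong R$. The necessity of D&A co-observability in Sun et al. (2011) should therefore be read as a statement about complete supervisors.

**Example 2 (supervisors can be exponentially large).** One supervisor observes all of $\Sigma=\{0,1,c\}$ and controls $c$. The initial state $r$ of $G$ has self-loops on $0$ and $1$. For each $b\in\{0,1\}$ there is a chain
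$$r\xrightarrow{b}(b,1)\xrightarrow{0,1}(b,2)\xrightarrow{0,1}\cdots\xrightarrow{0,1}(b,m)\xrightarrow{c}z.$$
Obtain $R$ by deleting the $c$-transition from $(0,m)$. Both automata have $2m+2$ states.

Permitting $c$ exactly when the $m$th digit from the end is $1$ gives $C\cong R$. Every solution must follow this rule on binary strings of length at least $m$. If two strings of length $m$ differ at position $j$, they require different decisions after $0^{j-1}$ is appended. Every solution therefore has at least $2^m$ states.

Theorem 2 decides existence in cubic time nevertheless. The example also shows that the $O(|Q|)$ memory bound of Remark 2 is optimal up to a constant factor.

**Example 3 (memory in the disjunctive architecture).** Use the construction of Section 6 for setting (b), with $k=2$ and $\Delta=\{0,1,g,h\}$, but hide $g$ and $h$ from supervisor 1. Let the automaton at the root $r$ accept $\Delta^*$. At the child $v_i$ of color $i$, let $M_{v_i}$ accept the words of
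$$\{0,1\}^*\,h\,(\{0,1\}^mg)^*$$
in which $h$ is followed immediately by the digit $i-1$. Let $M'_{v_i}$ accept the words with exactly $m$ occurrences of $g$. Then $|X|$ and $|Q|$ are $O(m)$.

Erasing $g$ and $h$ from $L_{v_i}$ gives exactly the binary words whose $m^2$th digit from the end is $i-1$. These two sets are disjoint, so $D_c=\emptyset$. Supervisor 2 still distinguishes $A_d$ from $B_d$, so $D_d=\emptyset$. Hence complete supervisors exist.

In any complete solution, supervisor $i$ cannot vote for $c$ after $u_rw$ when $w\in L_{v_i}$, because it confuses this string with $u_{v_i}wd\in B_c$. Since $c$ must be permitted after $u_rw$, supervisor 1 must vote for it when $w\in L_{v_2}$ and must not when $w\in L_{v_1}$. As in Example 2, it needs at least $2^{m^2}$ states. The $O(|X||Q|)$ memory bound for setting (b) is thus also optimal in the worst case, up to a constant factor.

## 9. Conclusions

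The existence of deterministic decentralized bisimilarity supervisors can be verified without determinizing the plant or the specification. The test is polynomial when the number of supervisors controlling each event is bounded, and its exponents are optimal under SETH. Without that bound the problem is PSPACE-complete. The same reduction applies to all equivalences between bisimilarity and weak simulation equivalence.

The method relies on Lemma 1, so it does not cover nondeterministic supervisors. A further question is whether the reduced supervised system can be used to compute achievable approximations of a specification that fails the test.
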